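# Finding the Mode of a Kernel Density Estimate by Elementary Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery does it take to find an approximate maximizer of the Gaussian kernel density estimate $\frac1n\sum_{i=1}^n e^{-\|x-p_i\|^2}$? Lee, Li, Musco, Phillips and Tai gave two approximation schemes, one for low and one for high dimension. Their proofs use Renegar's algorithm for polynomial inequalities, the Johnson–Lindenstrauss lemma, Kirszbraun's theorem and three coreset theorems. We prove both results, with smaller running times, without invoking any of these.

In high dimension, one inequality applied twice shows that if the maximum density is $\mu$, then some average of $k$ data points has density at least $\mu^{1+1/k}$. In low dimension, we bound the density from below on all of $\mathbb R^d$ by a polynomial whose critical points can be read off from eigenvalues.

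## 1 Introduction

The Gaussian kernel density estimate (KDE) of a finite multiset $Q\subset\mathbb R^d$ is

$$f_Q(x)=\frac1{|Q|}\sum_{p\in Q}e^{-\|x-p\|^2}.$$

It is continuous and vanishes at infinity, so it has a maximum value $\mu_Q\in(0,1]$. A point attaining this value is a *mode*. This paper gives new proofs of the two main theorems of Lee et al. [7] on approximating a mode.

**Problem Definition.** The input is a set $P\subset\mathbb R^d$ of $n$ points and parameters $\varepsilon,\rho,\delta$, with the promise that $\mu_P\ge\rho$. We seek an *$\varepsilon$-approximate mode*, meaning a point $x'$ with $f_P(x')\ge(1-\varepsilon)\mu_P$, and may fail with probability $\delta$. Decreasing a parameter only makes the task harder, so we assume $0<\varepsilon,\rho,\delta\le\frac12$.

Time is measured on a real RAM in which floors, square roots, exponentials, logarithms and uniform random integers have unit cost. We write $\log$ for $\log_2$. Throughout,

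$$\eta=\frac{\varepsilon\rho}{10},\qquad \ell=\Big\lceil\ln\frac1\eta\Big\rceil,\qquad r=\sqrt\ell .$$

The function $x\mapsto e^{-\|x-p\|^2}$ is $1$-Lipschitz, and it is at most $\eta$ when $\|x-p\|\ge r$.

**Known Results.** In low dimension, Lee et al. pass to a coreset [16], Taylor-expand the KDE near each point of a grid, and optimize over a ball by binary search with Renegar's algorithm [13]. In high dimension, they sample [8], project randomly, take a second coreset [12], and run their low dimensional algorithm. They lift the answer by a mean-shift step, whose analysis uses Kirszbraun's theorem.

Luo, Musco and Widdershoven [9] extend the projection argument to other kernels. They also point out that, for constant $\varepsilon$, enumerating Shenmaier's candidate centers [14] takes time $d\cdot2^{O(\log^2n)}$, and that approximate Carathéodory theorems [1] give similar bounds. That remark is the closest antecedent of our Section 3, and the idea of enumerating sparse combinations of data points is not ours. What we add is a direct proof that a good combination exists, with no Carathéodory theorem and no truncation of the kernel, and a derivation of the full running time of [7].

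**Related Work.** Approximating a mean by an average of few points goes back to Maurey (see [1]) and, in clustering, to Inaba, Katoh and Imai [6]. Our inequality (2) is the tangent-line estimate familiar from the analysis of mean-shift [4, 7]. The hashing in Section 3 is CountSketch, with its usual variance calculation [3, 15].

Adding high even powers to turn polynomial optimization into an eigenvalue problem is the method of Hanzon and Jibetean [5]; see also Parrilo and Sturmfels [11]. Separating solutions by a linear form is likewise standard [2]. We prove the versions we need. From [7] we keep the grid, the use of Taylor polynomials, and the outer scheme of sampling and repeating.

**Our Approach and Result.** In low dimension (Section 2), we cut the Taylor series of $e^{-t}$ at an odd degree, so that it is a lower bound *everywhere*. The approximation then has to be accurate at one point only, the mode. No ball constraint is needed, and setting a gradient to zero replaces solving systems of inequalities.

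**Theorem 1 (Low dimension).** *If $\mu_P\ge\rho$, an $\varepsilon$-approximate mode can be found with probability at least $1-\delta$ in time*

$$O\Big(nd+\frac1{\varepsilon^2\rho}\cdot\log\frac1\delta\cdot\Big(\log\frac1{\varepsilon\rho}\Big)^{O(d)}\Big).$$

In high dimension (Section 3), we try all averages of a few sample points. These already lie in $\mathbb R^d$, so nothing has to be lifted. This proof is independent of Section 2 and the appendix.

**Theorem 2 (High dimension).** *If $\mu_P\ge\rho$, an $\varepsilon$-approximate mode can be found with probability at least $1-\delta$ in time*

$$O\Big(nd+\Big(\frac1{\varepsilon\rho}\Big)^{O(\frac1\varepsilon\log\frac1\rho)}\log\frac1\delta+\min\Big\{nd\log\frac1\delta,\ \frac d{\varepsilon^2\rho^2}\log^2\frac1\delta\Big\}\Big).$$

These imply Theorems 1 and 2 of [7]. The bounds there differ only in their second terms, which are the larger quantities

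$$\frac d{\varepsilon^2\rho}\log\frac1{\rho\delta}\Big(\log\frac d{\varepsilon\rho}\Big)^{O(d)}
\qquad\text{and}\qquad
\Big(\log\frac1{\varepsilon\rho}\Big)^{O(\frac1{\varepsilon^2}\log^3\frac1{\varepsilon\rho})}\log\frac1\delta .$$

We neither use nor reprove the dimensionality reduction theorem of [7] or its separate algorithm for $d=2$.

## 2 KDE mode finding via a polynomial lower bound

In this section and the next, $S$ is a multiset of $m$ points with $\mu_S\ge\rho/2$. In Section 4 it will be a sample of $P$.

We only need to solve equations of the following special shape. Appendix A proves the lemma using a multivariate version of the companion matrix.

**Lemma 3.** *Let $D\ge2$ and $0<h,\delta\le\frac12$. Given real polynomials $g_1,\dots,g_d$ in $d$ variables of total degree less than $D$, one can list at most $D^d$ points in time $D^{O(d)}\log\frac1{h\delta}$ with the following guarantee. Any fixed solution $z\in[-2,2]^d$ of*

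$$z_i^D=g_i(z)\qquad(i=1,\dots,d)$$

*is within distance $h$ of a listed point with probability at least $1-\delta$.*

Put $s=50\ell$ and $T(t)=\sum_{j=0}^{s-1}(-t)^j/j!$. For $q\in\mathbb R^d$ define

$$S_q=\{p\in S:\|p-q\|\le2r\},\qquad G_q(x)=\frac1m\sum_{p\in S_q}e^{-\|x-p\|^2},$$

$$F_q(y)=\frac1m\sum_{p\in S_q}T\big(\|q+ry-p\|^2\big)-\eta\sum_{i=1}^dy_i^{2s}.$$

The first sum in $F_q$ has degree at most $2s-2$. So the system $\nabla F_q=0$, divided by $2s\eta$, has the shape required by Lemma 3, with $D=2s-1$.

**Lemma 4.** *Let $q$ be within distance $r$ of a mode $x^*$ of $f_S$. Then $F_q$ has a global maximizer $z\in[-2,2]^d$, and*

$$G_q(q+rz)\ge\mu_S-3\eta>\rho/4 .$$

*Proof.* Since $s$ is even, Taylor's theorem gives $0\le e^{-t}-T(t)\le t^s/s!$ for all $t\ge0$. Hence

$$F_q(y)\le G_q(q+ry)-\eta\sum_iy_i^{2s}\qquad\text{for all }y\in\mathbb R^d.\tag{1}$$

Let $y^*=(x^*-q)/r$ and compare $F_q(y^*)$ with $f_S(x^*)$. There are three losses.

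- Points outside $S_q$ are farther than $r$ from $x^*$, so omitting them loses at most $\eta$.
- Points of $S_q$ have $\|x^*-p\|^2\le9\ell$, so using $T$ loses at most $(9e\ell/s)^s\le2^{-s}\le\eta$.
- The last term of $F_q$ loses at most $\eta$, because $\|y^*\|\le1$.

Thus $F_q(y^*)\ge\mu_S-3\eta>\rho/4$. Outside $[-2,2]^d$, (1) gives $F_q\le1-\eta2^{2s}<0$. So $F_q$ attains its maximum at some $z$ in the cube, and $G_q(q+rz)\ge F_q(z)\ge F_q(y^*)$. ∎

### 2.1 Algorithm for Searching the Grid

Let $\Gamma=\frac{2r}{\sqrt d}\mathbb Z^d$. Every point of $\mathbb R^d$ is within distance $r$ of $\Gamma$. Call $q\in\Gamma$ *heavy* if $|S_q|>\rho m/4$.

> **Algorithm 1: Critical points near heavy grid points**
>
> 1. List the pairs $(q,p)$ with $q\in\Gamma$ and $p\in S_q$, and find the heavy $q$.
> 2. For each heavy $q$, apply Lemma 3 to $\nabla F_q=0$ with $h=\eta/r$. Each listed $y$ gives a candidate $q+ry$ with score $G_q(q+ry)$.
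> 3. Return a candidate $x'$ of highest score, or any point if there is no candidate.

**Theorem 5.** *Algorithm 1 takes time $(m+\frac1\rho\log\frac1\delta)\,\ell^{O(d)}$. With probability at least $1-\delta$, its output satisfies $f_S(x')\ge\mu_S-4\eta$.*

*Proof.* Apply Lemma 4 to a grid point $q$ nearest to a mode. This $q$ is heavy, because $G_q\le|S_q|/m$. With probability at least $1-\delta$, one of its candidates is within $\eta$ of $q+rz$. As $G_q$ is $1$-Lipschitz, that candidate scores at least $\mu_S-4\eta$. A candidate's score never exceeds its value under $f_S$, which proves the guarantee.

For the running time, rescale $\Gamma$ to $\mathbb Z^d$. A data point, now at some position $w$, is paired with the $a\in\mathbb Z^d$ satisfying $\|a-w\|^2\le d$. Their number is at most

$$e^d\sum_{a\in\mathbb Z^d}e^{-\|a-w\|^2}\le e^d(1+\sqrt\pi)^d\le9^d,$$

and they can be enumerated one coordinate at a time in $2^{O(d)}$ steps. So there are at most $9^dm$ pairs and at most $K=\lceil4\cdot9^d/\rho\rceil$ heavy points.

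The Misra–Gries algorithm [10] finds the values occurring more than $M/K$ times in a list of length $M$ in $O(M\log K)$ steps. With one more pass, this gives all heavy $q$ and their sets $S_q$ in time $m\ell^{O(d)}$. For each heavy $q$, expanding $F_q$ and scoring the candidates costs $|S_q|\ell^{O(d)}$, and Lemma 3 costs $\ell^{O(d)}\log\frac1\delta$. Summing over the heavy $q$ gives the bound. ∎

## 3 KDE mode finding via averages

A *$k$-average* of $S$ is a point $\frac1k(p_1+\dots+p_k)$ with all $p_i\in S$, repetitions allowed.

**Lemma 6.** *For every integer $k\ge1$, some $k$-average $c$ of $S$ satisfies $f_S(c)\ge\mu_S^{1+1/k}$.*

*Proof.* Translate so that the origin is a mode. The gradient vanishes there, so $\sum_{p\in S}e^{-\|p\|^2}p=0$. Using $e^t\ge1+t$, we get for every $x$

$$f_S(x)\ \ge\ e^{-\|x\|^2}\cdot\frac1m\sum_{p\in S}e^{-\|p\|^2}\big(1+2\langle x,p\rangle\big)\ =\ \mu_S\,e^{-\|x\|^2}.\tag{2}$$

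Take $x=-v$. Some term of the average $f_S(-v)$ is at least that average, so for every $v$ there is a $p\in S$ with

$$\|v+p\|^2\le\|v\|^2+\ln(1/\mu_S).$$

Starting at $v=0$ and taking $k$ such steps gives $\|p_1+\dots+p_k\|^2\le k\ln(1/\mu_S)$. The average $c$ of these points therefore has $\|c\|^2\le\frac1k\ln(1/\mu_S)$. Now apply (2) with $x=c$. ∎

Trying all $k$-averages is thus already an approximation scheme. To avoid paying a factor $d$ for each one, we hash the coordinates before comparing them.

> **Algorithm 2: Best average**
>
> 1. Set $k=\lceil\frac{10}\varepsilon\ln\frac2\rho\rceil$ and $b=\lceil20m^{k+1}/\eta^2\rceil$.
> 2. Let $\Pi\in\mathbb R^{b\times d}$ have one nonzero entry in each column $i$: a uniform sign $\sigma_i$ in a uniform row $\tau_i$, all chosen independently. Compute $\Pi p$ for all $p\in S$.
> 3. Return a $k$-average $c$ of $S$ that maximizes $f_{\Pi S}(\Pi c)$.

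**Theorem 7.** *Algorithm 2 takes time $O(md)+(m/\eta)^{O(k)}$. With probability at least $\frac9{10}$, its output $x'$ satisfies $f_S(x')\ge(1-\frac\varepsilon{10})\mu_S-2\eta$.*

*Proof.* Since $\mu_S^{1/k}\ge(\rho/2)^{1/k}\ge1-\frac\varepsilon{10}$, Lemma 6 gives a $k$-average of density at least $(1-\frac\varepsilon{10})\mu_S$. It remains to show that $|f_{\Pi S}(\Pi c)-f_S(c)|\le\eta$ for all $k$-averages $c$.

For a fixed vector $v$,

$$\|\Pi v\|^2-\|v\|^2=2\sum_{i<j}\sigma_i\sigma_jv_iv_j\mathbf 1[\tau_i=\tau_j].$$

The terms are uncorrelated and have mean zero, so the variance is at most $2\|v\|^4/b$. There are at most $m^{k+1}$ vectors $v=c-p$ with $p\in S$. By Chebyshev's inequality and a union bound, with probability at least $\frac9{10}$ they all satisfy $\big|\|\Pi v\|^2-\|v\|^2\big|\le\eta\|v\|^2$. In that case, with $t=\|v\|^2$, the mean value theorem gives

$$\big|e^{-\|\Pi v\|^2}-e^{-t}\big|\le\eta te^{-t/2}\le\eta.$$

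Averaging over $p$ proves the claim.

Computing $\Pi S$ takes time $O(md+mb)$. Each $\Pi c$ is a $k$-average of $\Pi S$, so all the scores take time $O(m^k(k+m)b)$. Only the winner is formed in $\mathbb R^d$, from the multiplicities of its points, in time $O(md)$. ∎

## 4 The Complete Algorithms

It remains to replace $P$ by a sample. Write $\mu=\mu_P$, and note that $\eta\le\varepsilon\mu/10$.

### 4.1 Sampling Facts

These facts are standard. Part (b) is a crude substitute for the coreset of [16], and part (c) is the Hilbert space argument behind [8].

**Lemma 8.** *Let $S$ consist of $m$ independent uniform draws from $P$, and let $C$ be a large enough absolute constant.*

*(a) If $X\subset\mathbb R^d$ is a fixed finite set and $m\ge\frac{300}{\varepsilon^2\rho}\ln\frac{2|X|}\delta$, then $|f_S-f_P|\le\varepsilon\mu/10$ on $X$ with probability at least $1-\delta$.*

*(b) If $m\ge\frac C{\varepsilon^2\rho}(d\ell+\ln\frac n\delta)$, then $|f_S-f_P|\le3\varepsilon\mu/10$ on $\mathbb R^d$ with probability at least $1-\delta$.*

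*(c) If $m\ge10/\eta^2$, then $|f_S-f_P|\le\eta$ on $\mathbb R^d$ with probability at least $\frac9{10}$.*

*Proof.* (a) The value $f_S(x)$ is an average of independent $[0,1]$-valued variables with mean $f_P(x)\le\mu$, and hence variance at most $\mu$. By Bernstein's inequality, it deviates by more than $\varepsilon\mu/10$ with probability at most $2e^{-m\varepsilon^2\mu/300}$. Take a union bound over $X$.

(b) Outside the balls of radius $r$ around the points of $P$, both functions lie in $[0,\eta]$. By the usual volume bound, these balls have an $\eta$-net $X$ of size at most $n(1+2r/\eta)^d$. Apply (a) to $X$. Both functions are $1$-Lipschitz, so passing from the net to the balls adds at most $2\eta$.

(c) The unit vectors $\phi_x(w)=(4/\pi)^{d/4}e^{-2\|w-x\|^2}$ of $L^2(\mathbb R^d)$ satisfy $\langle\phi_x,\phi_p\rangle=e^{-\|x-p\|^2}$. Put

$$\Delta=\frac1m\sum_{p\in S}\phi_p-\frac1n\sum_{p\in P}\phi_p.$$

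Then $|f_S(x)-f_P(x)|=|\langle\phi_x,\Delta\rangle|\le\|\Delta\|$ for every $x$. Independence gives $\mathbb E\|\Delta\|^2\le1/m$, and Markov's inequality finishes the proof. ∎

### 4.2 Low Dimension

Draw a sample $S$ of the size given by Lemma 8(b) and run Algorithm 1 on it, with failure probability $\delta/2$ in each step.

*Proof of Theorem 1.* If the sampling succeeds, then $\mu_S\ge\mu-\frac3{10}\varepsilon\mu\ge\rho/2$, so Theorem 5 applies. If Algorithm 1 also succeeds, then

$$f_P(x')\ \ge\ \mu_S-4\eta-\tfrac3{10}\varepsilon\mu\ \ge\ (1-\varepsilon)\mu .$$

The running time is $O(nd+A\ln n+A\log\frac1\delta)$, where $A=\ell^{O(d)}/(\varepsilon^2\rho)$. Since $\ln(n/A)\le n/A$, we have $A\ln n\le n+A\ln A$. The factor $\ln A=O(d\ell)$ is absorbed into $\ell^{O(d)}$. ∎

### 4.3 High Dimension

> **Algorithm 3: Sample, average, repeat**
>
> 1. Repeat $R=\lceil\log\frac2\delta\rceil$ times, independently: draw a sample $S$ of size $\lceil10/\eta^2\rceil$ and run Algorithm 2 on it. Let $X$ be the set of outputs.
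> 2. Draw a fresh sample $S'$ of size $\lceil\frac{300}{\varepsilon^2\rho}\ln\frac{4R}\delta\rceil$, and return a point of $X$ maximizing $f_{S'}$.
>
> Whenever a sample size exceeds $n$, use $P$ itself, which has no sampling error.

*Proof of Theorem 2.* Consider one round. By Lemma 8(c), with probability at least $\frac9{10}$ we have $|f_S-f_P|\le\eta$ everywhere, and hence $\mu_S\ge\mu-\eta\ge\rho/2$. Combining this with Theorem 7, with probability at least $\frac45$ the round outputs a point $x'$ with

$$f_P(x')\ \ge\ \big(1-\tfrac\varepsilon{10}\big)(\mu-\eta)-3\eta\ \ge\ \big(1-\tfrac\varepsilon2\big)\mu .$$

All rounds fail with probability at most $5^{-R}\le\delta/2$. By Lemma 8(a), Step 2 loses at most a further $\varepsilon\mu/5$, except with probability $\delta/2$. This proves correctness.

Step 1 takes time $O(Rd\min\{n,\eta^{-2}\})+R\,\eta^{-O(k)}$, where $k=O(\frac1\varepsilon\log\frac1\rho)$. Step 2 takes time $O(Rd\min\{n,\frac1{\varepsilon^2\rho}\log\frac1\delta\})$. Adding $O(nd)$ for reading the input gives the stated bound. ∎

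## A Deferred Proof

*Proof of Lemma 3.* Put $N=D^d$, $W=\lceil dN^2/\delta\rceil$, and $h_j=(6dW)^{j-d}h/d$ for $0\le j\le d$.

*Linear forms in $z$ are eigenvalues.* Let $v(x)$ be the vector of the $N$ monomials with all exponents less than $D$. It is never zero, since one entry is $1$. Any other monomial has a factor $x_i^D$. Replacing that factor by $g_i(x)$ lowers the total degree and preserves the value at every solution.

Working in order of increasing degree, we can therefore express each monomial of degree at most $dD$ as a linear combination of the entries of $v$, valid at every solution. There are $\binom{dD+d}d\le(e(D+1))^d$ such monomials, so this takes time $D^{O(d)}$. In particular, we obtain $N\times N$ matrices $M_i$ with

$$M_i\,v(z)=z_i\,v(z)\qquad(i=1,\dots,d).$$

So for $u\in\{0,\dots,W\}^d$, the number $\langle u,z\rangle\in[-2dW,2dW]$ is an eigenvalue of $\sum_iu_iM_i$. Computing the characteristic polynomial takes $N^{O(1)}$ operations, and so does counting its real roots in an interval by Sturm's theorem [2]. Bisection thus gives, in time $N^{O(1)}\log(dW/h_0)$, a list $\Lambda(u)$ of at most $N$ numbers, one of which is within $h_0$ of $\langle u,z\rangle$.

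*Assembling the coordinates.* Write $z^{(j)}=(z_1,\dots,z_j)$. We build lists $Y_j\subset\mathbb R^j$ of size at most $N$, each containing a point within $h_j$ of $z^{(j)}$ in the maximum norm. The list $Y_0$ holds the empty tuple.

Given $Y_{j-1}$, let $Y=Y_{j-1}\times\Lambda(e_j)$, where $e_j$ is the $j$th unit vector. Then $|Y|\le N^2$, and some $y^\circ\in Y$ has $\|y^\circ-z^{(j)}\|_\infty\le h_{j-1}$. Draw $u$ uniformly from $\{1,\dots,W\}^j$, padding it with zeros to form $\Lambda(u)$. For each $\lambda\in\Lambda(u)$, put into $Y_j$ one point $y\in Y$ minimizing $|\langle u,y\rangle-\lambda|$. When $\lambda$ is within $h_0$ of $\langle u,z^{(j)}\rangle$, the chosen $y$ satisfies

$$|\langle u,y-z^{(j)}\rangle|\ \le\ |\langle u,y^\circ\rangle-\lambda|+h_0\ \le\ dWh_{j-1}+2h_0\ \le\ h_j/2.\tag{3}$$

For any fixed $w\in\mathbb R^j$, the event $|\langle u,w\rangle|<\|w\|_\infty/2$ has probability at most $1/W$. To see this, fix all coordinates of $u$ except one at which $|w_i|$ is largest. At most one value of that coordinate causes the event. Hence, with probability at least $1-N^2/W\ge1-\delta/d$, the event occurs for none of the vectors in $Y-z^{(j)}$. Then (3) gives $\|y-z^{(j)}\|_\infty\le h_j$, as required.

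With probability at least $1-\delta$ all $d$ stages succeed, and $Y_d$ contains a point within Euclidean distance $\sqrt d\,h_d\le h$ of $z$. We computed $2d$ lists $\Lambda(\cdot)$, and the total time is $D^{O(d)}\log\frac1{h\delta}$. ∎
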